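# Spontaneous symmetry breaking and the number of orientation wheels in a Kohonen map with conscience

Claude

*Autonomous unpublished manuscript*

### — Ground states near threshold under stiff retinotopy —

**ABSTRACT.** Global minima of Kohonen's energy for the joint map of retinal position and orientation are studied by a topological method. The model has a Gaussian neighbourhood of width $\sigma_0$ on a torus and $N\ge4$ fully polarized orientations. Winners minimize the energy, under the constraint that all cortical points win equally often. A count of Euler characteristics gives a sharp transport inequality, which determines the exact threshold of symmetry breaking for rigid retinotopy. Just above this threshold, with strongly anchored retinotopy, every ground state of a large cortex is close to a square crystal on most of its area. It has close to four orientation wheels per hypercolumn of area $(2\pi\sigma_0)^2$. This is proved for each finite $N$, and for all $N$ at once on an open sector of parameters.

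## 1. Introduction

Orientation preference in the primary visual cortex is organized around point singularities, called orientation wheels or pinwheels. Yamagishi (1996) asked why the energy of Kohonen's feature map (Kohonen, 1982) should produce them. He modelled low-energy states as branched coverings of the retina and applied the Riemann–Hurwitz formula. An approximate count of the coverings led him to a prediction: a hypercolumn carries a definite number of wheels, independently of the number $N$ of orientations and without fine-tuning.

It is not obvious that an optimal map has any wheels. The instability of the unselective Kohonen map was found by linear analysis (Ritter and Schulten, 1988; Obermayer *et al.*, 1992). The wheels that then appear in simulations tend to annihilate in pairs (Wolf and Geisel, 1998).

The closest work on optimality is that of Keil and Wolf (2011) on the elastic net. They compared planforms by amplitude equations and found that stripes or wheel crystals are preferred, depending on the parameters. The square crystal with four wheels per hypercolumn is among their solutions. Similar expansions have been made for coupled maps (Reichl *et al.*, 2012) and for long-range interactions (Wolf, 2005; Wolf *et al.*, 2026).

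Such expansions compare patterns of small amplitude on a finite set of modes. They do not exclude distant competitors. We know of no earlier proof that the global minima of a winner-takes-all feature map contain wheels.

Our purpose is to give such a proof and to determine the number of wheels. We use a version of Yamagishi's energy with three main changes:

1. The winners are chosen to minimize the energy, as in Luttrell (1994) and Heskes (1999).
2. All cortical points win equally often. This is the "conscience" of DeSieno (1988).
3. The retinal weights are anchored to the uniform retinotopic map.

In §2 we define the model and state the results. In §3 we count the local minima and saddles of the function that selects the winner. This bounds the retinal error from below by a Sobolev norm of the orientation map, with the sharp constant and for all configurations. In §4 we classify the patterns that can attain this bound at threshold. We then show that, near threshold and under strong anchoring, the energy selects the square crystal.

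The selected pattern has amplitude of order one even at threshold. The estimates are uniform in the size of the cortex and, on a sector of parameters, in $N$.

## 2. Definition of the ground state and its wheels

### 2.1 The model

We measure lengths in units of $\sigma_0$ and put $\Lambda(y)=(2\pi)^{-1}e^{-|y|^2/2}$. Cortex and retina are both the torus $F=\mathbb R^2/L\mathbb Z^2$, and $\langle\cdot\rangle$ denotes the mean over $F$.

Orientations are coded by the doubled angle. They form the set $S_N$ of $N$-th roots of unity, where $4\le N\le\infty$ and $S_\infty$ is the unit circle. Let $\nu$ be the uniform probability on $S_N$. Since $\int s^j\,d\nu=0$ for $j=1,2,3$, homogeneous polynomials of degree 1 or 3 in $(\operatorname{Re}s,\operatorname{Im}s)$ have mean zero. Also

$$\int \operatorname{Re}(\bar sp)\operatorname{Re}(\bar sq)\,d\nu=\tfrac12\operatorname{Re}(\bar pq),\qquad p,q\in\mathbb C. \tag{1}$$

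A stimulus $(x,s)$ is assigned to a winning point $r$, and we write $x=r+v$. An *assignment* is the law of a random triple $(r,v,s)\in F\times\mathbb R^2\times S_N$ with $T:=\mathbb E|v|^2<\infty$, such that

- the stimulus $(r+v,s)$ is uniform on $F\times S_N$;
- the winner $r$ is uniform on $F$.

The cell at $r$ has retinal weight $r+b(r)$ and orientation weight $z(r)\in\mathbb C$, with $b,z\in L^2(F)$. The energy is

$$\mathcal E=\mathbb E\int_{\mathbb R^2}\Lambda(y)\Big(|v-y-b(r+y)|^2+g\,|s-z(r+y)|^2\Big)dy+\kappa\langle|b|^2\rangle. \tag{2}$$

The first term is Yamagishi's energy with his quadratic coupling $g_1=g>0$ and no higher couplings. The second is the anchoring, with $0<\kappa\le\infty$. We put $\mu=1/(1+\kappa)\in[0,1)$. The case $\mu=0$ means rigid retinotopy, $b=0$.

A *ground state* minimizes (2) over the weights and the assignment. By Kantorovich duality (Villani, 2009), its assignment is a winner-takes-all rule. Each stimulus goes to a point that minimizes the integral in (2) plus a bias depending only on $r$.

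Put $\zeta(r)=\mathbb E[s\mid r]$ and $m(r)=\mathbb E[v\mid r]$. Then $|\zeta|\le1$, $\langle\zeta\rangle=0$ and $\langle|m|^2\rangle\le T$. Since $r$ is uniform, completing the squares in (2) gives the optimal weights

$$z=\Lambda*\zeta,\qquad b=\mu\,\Lambda*m.$$

We use these weights from now on. Then $\mathcal E=2+g+W$, where

$$W=T-g\langle|z|^2\rangle-\mu\langle|\Lambda*m|^2\rangle. \tag{3}$$

The *unselective state* $v=0$ has $z=0$ and $W=0$.

We have $W\ge(1-\mu)T-g$. Under weak convergence of assignments with bounded $T$, the first term of (3) is lower semicontinuous and the other two converge. Hence ground states exist.

### 2.2 Wheels and crystals

Since $|\zeta|\le1$, each derivative of $z$ is bounded by an absolute constant. A *wheel* is a zero of $z$ at which $|\det Dz|\ge1/20$. The cutoff discards nearly degenerate zeros, and any number in $(0,1/(4e))$ would serve. Around a wheel the preferred orientation runs monotonically once through all its values. The sign of $\det Dz$ gives the sense of rotation.

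Let $\gamma=\pi/N$ for even $N$, $\gamma=\pi/(2N)$ for odd $N$, and $\gamma=0$ for $N=\infty$. Define

$$A_N=\sec\gamma,\qquad B_N=\begin{cases}\sec\gamma&\text{if }4\mid N,\\ 1&\text{otherwise.}\end{cases}$$

A *square crystal* is a function on the plane of the form

$$z_*(r)=\frac{e^{i\alpha}}{2\sqrt e}\Big(A_N\cos(k_1\!\cdot r+\delta_1)+iB_N\cos(k_2\!\cdot r+\delta_2)\Big), \tag{4}$$

where $k_1,k_2$ are orthonormal and $\alpha,\delta_1,\delta_2$ are real. Its period cell, of area $(2\pi)^2$, is our *hypercolumn*. The cell contains two zeros of each sign, and at them $|\det Dz_*|=A_NB_N/(4e)>1/20$.

**Theorem 1.** *Let $4\le N\le\infty$ and $0\le\mu<1$.*

- *If $g<2e(1-\mu)$, then for every $L$ the unselective state is the only ground state.*
- *If $g>2e$, and $L$ is a multiple of $2\pi$ or is large enough, then no ground state has $z\equiv0$.*

*For rigid retinotopy the threshold is therefore exactly $g=2e$.*

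**Theorem 2.** *For every $\delta>0$ and $K>0$ there is $\eta>0$ with the following property. Let $g=2e+\varepsilon$, with $\varepsilon,\mu\ge0$ and $0<\varepsilon+\mu<\eta$. Assume either*

- *(a) $\varepsilon\le K\mu$ and $4\le N\le\infty$, or*
- *(b) $4\le N\le K$.*

*Let $L$ be a multiple of $2\pi$ or satisfy $L^2(\varepsilon+\mu)\ge1/\eta$. Then every ground state of (2) has these two properties.*

- *(i) For every $\tau\in F$ outside a set of area at most $\delta L^2$, some square crystal is within $\delta$ of $z$ in the $C^1$ norm on the disc of radius $1/\delta$ about $\tau$.*
- *(ii) For each sense of rotation, the number of wheels divided by $(L/2\pi)^2$ is within $\delta$ of $2$.*

Case (a) contains an open set of parameters on which the conclusion holds for all $N$ at once. It is the form in which Yamagishi's prediction holds in this model.

For a fixed size $L=2\pi n$ the count is exact. Take $\delta$ so small that the disc in (i) covers $F$, that the $C^1$ closeness makes every zero a wheel, and that $\delta n^2<1$. Then $z$ has exactly $4n^2$ zeros. In particular, a cortex consisting of one hypercolumn has exactly four.

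## 3. Role of the Euler characteristic

### 3.1 Counting candidate winners

For a real function $\varphi$ on $\mathbb R^2$ with bounded gradient, put

$$f_x(r)=\tfrac12|x-r|^2+\varphi(r).$$

The local minima of $f_x$ are the candidate winners for the position $x$ in the potential $\varphi$. To detect competing candidates, define

$$\omega(f)=\sup_{r_1,r_2,\ 0<\rho<|r_1-r_2|}\Big[\min_{|r-r_1|=\rho}f(r)-\max\{f(r_1),f(r_2)\}\Big]_+ .$$

This functional is 2-Lipschitz in the uniform norm and lower semicontinuous under locally uniform convergence. It is positive whenever $f$ has two strict local minima: take $r_1$ to be the higher one and $\rho$ small.

**Lemma 1.** *Let $\varphi$ be smooth, with bounded gradient and $\Delta\varphi\ge-2$. For almost every $x$, the function $f_x$ has finitely many critical points, all nondegenerate. It has exactly one more local minimum than it has saddles, and*

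$$\min f_x\ \ge\ \sum_{r:\ r+\nabla\varphi(r)=x}\operatorname{sign}\det\big(I+D^2\varphi(r)\big)\,f_x(r)\ +\ \omega(f_x). \tag{5}$$

*Proof.* By Sard's theorem, almost every $x$ is a regular value of $r\mapsto r+\nabla\varphi(r)$. The critical points of $f_x$ are then nondegenerate. They lie in a bounded set, so there are finitely many. None is a maximum, because $\Delta f_x\ge0$.

For a regular value $c$, the set $\{f_x\le c\}$ is a compact planar surface. It has no holes, since a hole would contain a maximum. Its Euler characteristic therefore equals its number $n(c)$ of components. By Morse theory (Milnor, 1963),

$$n(c)=\#\{\text{local minima below }c\}-\#\{\text{saddles below }c\}.$$

Every component contains a local minimum. For large $c$ the sublevel set contains a disc that holds all the minima, so $n(c)=1$. This proves the count.

Let $\Sigma$ be the sum in (5). Integrating the last display in $c$ gives

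$$\min f_x-\Sigma=\int_{\min f_x}^\infty\big(n(c)-1\big)\,dc .$$

The integrand is nonnegative. If $\max\{f_x(r_1),f_x(r_2)\}<c<\min_{|r-r_1|=\rho}f_x$, the circle separates two points of the sublevel set, so $n(c)\ge2$. The integral is thus at least $\omega(f_x)$. ∎

### 3.2 The transport inequality

Given an assignment, solve $\Delta u=2\zeta$ on $F$ and put

$$\varphi_s=\operatorname{Re}(\bar su),\qquad f_{x,s}(r)=\tfrac12|x-r|^2+\varphi_s(r).$$

We regard these as functions on the plane, and lift $r$ and $x$ so that $x=r+v$. Define the nonnegative defect

$$h(r,x,s)=f_{x,s}(r)-\inf f_{x,s}+\omega(f_{x,s}).$$

**Proposition 1.** *For every $N\ge4$, every $L$ and every assignment,*

$$T\ \ge\ \tfrac12\langle|\nabla u|^2\rangle+2\,\mathbb Eh\ =\ 2\sum_{k\neq0}\frac{|\hat\zeta(k)|^2}{|k|^2}+2\,\mathbb Eh. \tag{6}$$

Here $\hat\zeta(k)=\langle\zeta e^{-ik\cdot r}\rangle$. General lower bounds of transport cost by the $H^{-1}$ norm carry a constant that depends on the supremum of the densities (Loeper, 2006; Peyre, 2018). We need the exact constant at finite amplitude. The use of a Poisson solution as a dual potential follows Ambrosio *et al.* (2019). Lemma 1 is what allows us to evaluate the dual bound without loss.

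*Proof.* First let $\varphi$ be smooth and periodic, with $\Delta\varphi\ge-2$. Average (5) over $x$ and apply the area formula to $r\mapsto r+\nabla\varphi$:

$$\big\langle\min f_x-\omega(f_x)\big\rangle\ \ge\ \Big\langle\big(\varphi+\tfrac12|\nabla\varphi|^2\big)\big(1+\Delta\varphi+\det D^2\varphi\big)\Big\rangle. \tag{7}$$

The quadratic part of the right side is $-\frac12\langle|\nabla\varphi|^2\rangle$. The quartic part vanishes, because

$$4|\nabla\varphi|^2\det D^2\varphi=\operatorname{div}\big(|\nabla\varphi|^2\,(\operatorname{cof}D^2\varphi)\nabla\varphi\big). \tag{8}$$

Now $|\Delta u|=2|\zeta|\le2$. So every mollification of $\varphi_s$ satisfies the hypothesis of (7). Average over $s$. The linear and cubic parts disappear, and (1) evaluates the quadratic part. By elliptic regularity $u\in C^1$, so the mollifications converge in $C^1$. We obtain

$$\mathbb E\big[\min f_{x,s}-\omega(f_{x,s})\big]\ \ge\ -\tfrac14\langle|\nabla u|^2\rangle .$$

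On the other hand,

$$\mathbb Ef_{x,s}(r)=\tfrac12T+\operatorname{Re}\langle\bar\zeta u\rangle=\tfrac12T-\tfrac12\langle|\nabla u|^2\rangle .$$

Subtracting gives (6). ∎

Equal winning frequencies and full polarization together give exactly the bound $\Delta\varphi_s\ge-2$ that excludes maxima in Lemma 1.

### 3.3 The threshold

Since $\hat z(k)=e^{-|k|^2/2}\hat\zeta(k)$, Proposition 1 gives

$$D:=T-2e\langle|z|^2\rangle\ \ge\ 2\,\mathbb Eh+2\sum_{k\ne0}\frac{1-|k|^2e^{1-|k|^2}}{|k|^2}\,|\hat\zeta(k)|^2\ \ge\ 0. \tag{9}$$

Hence $W\ge\big(1-\mu-g/(2e)\big)T$. This proves the first part of Theorem 1.

For the second part we construct a trial state. Write $s=e^{i(\alpha+\beta)}$ with $\alpha$ fixed. Define $\gamma_1,\gamma_2\in[0,\pi/2]$ by

$$\cos\gamma_1=\max_{s\in S_N}|\cos\beta|,\qquad\cos\gamma_2=\max_{s\in S_N}|\sin\beta| .$$

For finite $N$ the lines $\mathbb Rs$ are spaced by $2\gamma$. A right angle is a whole number of spacings if $4\mid N$, and a half-integer number otherwise. Therefore

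$$\gamma_1=\gamma_2\le\gamma\quad\text{if }4\mid N,\qquad\gamma_1+\gamma_2=\gamma\quad\text{otherwise}. \tag{10}$$

For $N=\infty$ both angles are zero.

Take $\alpha=\gamma$, $A=A_N$ and $B=B_N$. Then $\gamma_1=\gamma$, and $A|\cos\beta|\le1$ and $B|\sin\beta|\le1$ for all $s\in S_N$. Let $k$ be the positive multiple of $2\pi/L$ nearest to 1. Given $s$, let the winner $r=(r^1,r^2)$ have relative density $p_s$ and displacement $v$, where

$$p_s=(1-A\cos\beta\cos kr^1)(1-B\sin\beta\cos kr^2),$$

$$v=-k^{-1}\big(A\cos\beta\sin kr^1,\ B\sin\beta\sin kr^2\big).$$

The map $r\mapsto r+v$ is a homeomorphism of $F$ with Jacobian $p_s$, so the stimulus is uniform. The winner is uniform because $\int p_s\,d\nu=1$. Direct averaging gives

$$\zeta=-\tfrac12e^{i\alpha}(A\cos kr^1+iB\cos kr^2),$$

$$m=\frac{(A^2\sin2kr^1,\ B^2\sin2kr^2)}{4k},\qquad T=\frac{A^2+B^2}{4k^2}.$$

Equality holds in (6) for this assignment, so the constant there is sharp. Its energy gives

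$$\min W\ \le\ \frac{A_N^2+B_N^2}{8}\Big(\frac2{k^2}-ge^{-k^2}\Big)-\mu\,\frac{A_N^4+B_N^4}{32k^2}\,e^{-4k^2}. \tag{11}$$

For $g>2e$ this is negative when $k$ is close enough to 1. Any state with $z\equiv0$ has $W\ge0$. This completes the proof of Theorem 1. ∎

## 4. Number of wheels

The crystal is not the only pattern with $D=0$. The wheel-free plane wave is another. In this section we list the possible limit patterns, compare them, and apply the comparison to ground states.

### 4.1 Admissible waves

Call a bounded smooth function $U=U_1+iU_2$ on the plane *admissible* if

$$\Delta U=-U,\qquad\det D^2U_1+\det D^2U_2=0, \tag{12}$$

$$I+D^2\operatorname{Re}(\bar sU)\ge0\quad\text{for all }s\in S_N. \tag{13}$$

The second equation in (12) will express the conscience. Condition (13) says that, for each orientation, the map from cortex to retina has no fold.

**Lemma 2.** *Every bounded solution of (12) has the form*

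$$U=e^{i\alpha}(A\cos\vartheta_1+iB\cos\vartheta_2),\qquad\vartheta_j=k_j\cdot r+\delta_j,$$

*with $|k_j|=1$ and $A,B\ge0$. Either $k_1$ and $k_2$ are not parallel (type I), or $\vartheta_2=\vartheta_1-\pi/2$ (type II).*

*Proof.* The Fourier transform of $(U_1,U_2)$ is annihilated by $|k|^2-1$, so it is a single layer on the unit circle. With $k(\theta)=(\cos\theta,\sin\theta)$, we can thus write

$$(U_1,U_2)(r)=\int e^{ik(\theta)\cdot r}a(\theta)\,d\theta$$

for a $\mathbb C^2$-valued distribution $a$ on the circle. The second equation in (12) becomes

$$\iint\sin^2(\theta-\theta')\;a(\theta)\cdot a(\theta')\;e^{i(k(\theta)+k(\theta'))\cdot r}\,d\theta\,d\theta'=0,$$

where the dot product is bilinear.

Consider the map $(\theta,\theta')\mapsto k(\theta)+k(\theta')$. The preimage of the annulus $0<|q|<2$ is the set $\sin(\theta-\theta')\ne0$. There the map is a two-sheeted covering, whose sheets are exchanged by $\theta\leftrightarrow\theta'$. The distribution under the integral is symmetric under this exchange. It follows that $a(\theta)\cdot a(\theta')=0$ on that set.

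Let $\chi,\chi'$ be test functions such that no direction in the support of one is parallel to a direction in the support of the other. Then $a(\chi)\cdot a(\chi')=0$. Since $U_1,U_2$ are real, $\overline{a(\theta)}=a(\theta+\pi)$, and so $\overline{a(\chi)}\cdot a(\chi')=0$ as well. The real and imaginary parts of $a(\chi)$ are therefore orthogonal in $\mathbb R^2$ to those of $a(\chi')$.

The plane does not contain three nonzero mutually orthogonal vectors. Hence $a$ is supported on at most two antipodal pairs. Then $U$ is a finite sum of plane waves with polynomial coefficients, and boundedness makes the coefficients constant.

If there are two pairs, the two parts of $U$ take values in orthogonal lines, which is type I. If there is at most one pair, $U$ traces a possibly degenerate ellipse, and its principal axes give type II. ∎

### 4.2 Most favourable waves

Let $M$ denote the spatial mean over the plane. For $\hat\varepsilon,\hat\mu\ge0$ with $\hat\varepsilon+\hat\mu=1$, define the gain

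$$G(U)=\frac{\hat\varepsilon}{4e}\,M|U|^2+\frac{\hat\mu}{16}\,M\big|\Lambda*\nabla|U|^2\big|^2 .$$

For the waves of Lemma 2, all nonzero frequencies of $|U|^2$ have modulus 2. Therefore

$$G(U)=\hat\varepsilon\,\frac{A^2+B^2}{8e}+\hat\mu\,\frac{Q}{32e^4},\qquad Q=\begin{cases}A^4+B^4&\text{for type I},\\(A^2-B^2)^2&\text{for type II}.\end{cases} \tag{14}$$

Let $G_N$ be the value of (14) for type I with amplitudes $A_N,B_N$.

**Lemma 3.** *Suppose that $N<\infty$ or $\hat\mu>0$. Every admissible $U$ has $G(U)\le G_N$. Equality implies that $-U/(2\sqrt e)$ is a square crystal.*

*Proof.* With $s=e^{i(\alpha+\beta)}$, condition (13) reads

$$A\cos\beta\cos\vartheta_1\;k_1k_1^{\mathsf T}+B\sin\beta\cos\vartheta_2\;k_2k_2^{\mathsf T}\le I. \tag{15}$$

For both types, $(\cos\vartheta_1,\cos\vartheta_2)$ takes the values $(\pm1,0)$ and $(0,\pm1)$. Hence $A\le\sec\gamma_1$ and $B\le\sec\gamma_2$.

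*Type II.* Maximizing (15) over $\vartheta_1$ gives $A^2\cos^2\beta+B^2\sin^2\beta\le1$. Averaging over $s$ yields

$$A^2+B^2\le2\le A_N^2+B_N^2,$$

and the last inequality is strict for finite $N$. Also $Q\le\sec^4\gamma<A_N^4+B_N^4$. So $G(U)<G_N$.

*Type I.* For $p=2,4$, the function $\sec^p$ is increasing and strictly convex on $[0,\pi/2)$. By (10),

$$A^p+B^p\le A_N^p+B_N^p,$$

with equality only if $(A,B)=(A_N,B_N)$ up to order. This proves $G(U)\le G_N$.

In the case of equality we may exchange the two waves, changing $\alpha$ by $\pi/2$, so that $A=A_N$ and $B=B_N$. For type I the two cosines in (15) vary independently. Choose them to be $\pm1$ and test (15) on $k_1$:

$$A|\cos\beta|+B|\sin\beta|\,(k_1\cdot k_2)^2\le1 .$$

For finite $N$ we have $\gamma_1=\gamma$, so some $s$ has $A|\cos\beta|=1$ and $|\sin\beta|=\sin\gamma>0$. For $N=\infty$ we have $A=B=1$ and let $\beta\to0$. In both cases $k_1\cdot k_2=0$. The overall sign of $U$ can be absorbed in $\alpha$. ∎

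### 4.3 Passage to the ground states

We now prove Theorem 2. To obtain uniformity in $L$, we view the ground state from a random point. Sandier and Serfaty (2012) used this device for vortex lattices.

Suppose the theorem fails for some $\delta$ and $K$. Take a sequence of counterexamples with $\eta\to0$, and put $t_n=\varepsilon_n+\mu_n$. Along a subsequence,

$$(\varepsilon_n,\mu_n)/t_n\to(\hat\varepsilon,\hat\mu),\qquad N_n\to N\le\infty .$$

If $N=\infty$, then (a) holds eventually and $\hat\mu\ge1/(K+1)$. So Lemma 3 applies in every case.

**Step 1: energy bounds.** In (11) we have either $k=1$, or $(k-1)^2\le\pi^2/L_n^2=o(t_n)$. The function $2/k^2-2e^{1-k^2}$ has a double zero at $k=1$. Hence

$$\limsup W_n/t_n\le-G_N. \tag{16}$$

Since $W_n\le0$, the $T_n$ are bounded. By (3),

$$W_n=D_n-\varepsilon_n\langle|z_n|^2\rangle-\mu_n\langle|\Lambda*m_n|^2\rangle. \tag{17}$$

Thus $D_n\le\varepsilon_n+\mu_nT_n\to0$.

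The function $1-qe^{1-q}$ is positive on $[0,\infty)$ except for a nondegenerate double zero at $q=1$, and it tends to 1 at infinity. It therefore dominates a positive multiple of each of

$$q(1-q)^2e^{-q}\qquad\text{and}\qquad\big(1-qe^{(1-q)/2}\big)^2 .$$

With $q=|k|^2$, inequality (9) and Parseval's identity give

$$\mathbb Eh_n+\langle|\Delta z_n+z_n|^2\rangle+\langle|\nabla(u_n+2\sqrt e\,z_n)|^2\rangle\ \le\ CD_n\to0. \tag{18}$$

**Step 2: the local limit.** Lift the assignment to a periodic measure on triples $(r,x,s)\in\mathbb R^2\times\mathbb R^2\times S_\infty$, with marginals $dr$ and $dx\,\nu_n(ds)$. Move the origin to a uniformly random point $\tau\in F$. Denote the shifted objects by $z_n,u_n,\Pi_n$, with $u_n$ normalized by $u_n(0)=0$. Write $\mathbf E$ for the expectation over these random objects.

Their laws are tight in $C^2_{\rm loc}\times C^1_{\rm loc}\times\{\text{Radon measures with the vague topology}\}$:

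- For $z_n$ this follows from the bounds on its derivatives.
- For $u_n$ it follows from $|\Delta u_n|\le2$, $\langle|\nabla u_n|^2\rangle\le2T_n$ and interior elliptic estimates.
- For $\Pi_n$ it follows from the fixed $r$-marginal.

By Prokhorov's and Skorokhod's theorems, we may assume almost sure convergence to a limit $(z,u,\Pi)$. The law of $z$ is translation invariant.

For a bounded set $O$, the expected $\Pi_n$-mass of $\{r\in O,\ |x-r|>R\}$ is at most $|O|\,T_n/R^2$. The same holds with $x\in O$ in place of $r\in O$. Hence no mass escapes, and almost surely $\Pi$ has marginals $dr$ and $dx\,\nu(ds)$. In particular, the probability measures $\Lambda(r)\Pi_n$ converge weakly to $\Lambda(r)\Pi$.

Put $U=-2\sqrt e\,z$. By (18) and Fatou's lemma, almost surely

$$\Delta U=-U,\qquad u=U-U(0).$$

So $U$ is real analytic and has bounded derivatives. The bound $|\Delta U|\le2$ passes to the limit as well.

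**Step 3: the limit is admissible.** The defect $h$ is nonnegative and jointly lower semicontinuous in $(u,r,x,s)$, because each of its two parts is a supremum of continuous functions. Therefore

$$\mathbf E\int\Lambda(r)\,h\,d\Pi\le\liminf\mathbb Eh_n=0 .$$

Put $\varphi_s=\operatorname{Re}(\bar sU)$; the additive constant does not affect $h$. Almost surely, $x=r+\nabla\varphi_s(r)$ holds $\Pi$-almost everywhere, and $\omega(f_{x,s})=0$ for almost every $(x,s)$.

Suppose $I+D^2\varphi_s$ has a negative eigenvalue at some point. Its trace is nonnegative, so its determinant is negative there. By the inverse function theorem, $f_{x,s}$ then has a saddle for an open set of $x$. By Lemma 1, for almost all these $x$ it has two strict local minima, so $\omega(f_{x,s})>0$. This can happen only for a $\nu$-null set of $s$. By continuity, (13) holds for all $s\in S_N$.

The function $\frac12|r|^2+\varphi_s$ is thus convex. It is analytic and grows quadratically, so it is strictly convex, and its gradient is a bijection of the plane. The $(x,s)$-marginal now determines $\Pi$. It is carried by $x=r+\nabla\varphi_s(r)$, with density

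$$p_s(r)=\det\big(I+D^2\varphi_s(r)\big)$$

with respect to $dr\,\nu(ds)$. The $r$-marginal and (1) give

$$1=\int p_s\,d\nu=1+\tfrac12\big(\det D^2U_1+\det D^2U_2\big).$$

Hence $U$ is almost surely admissible.

**Step 4: convergence of the gain.** By bounded convergence,

$$\langle|z_n|^2\rangle\to\frac{\mathbf E|U(0)|^2}{4e}.$$

Since $D_n\to0$, it follows that $T_n\to\frac12\mathbf E|U(0)|^2$. The limit measure has the same transport cost:

$$\mathbf E\int\Lambda(r)|x-r|^2d\Pi=\mathbf E\int|\nabla\varphi_s(0)|^2p_s(0)\,d\nu=\tfrac12\mathbf E|\nabla U(0)|^2=\tfrac12\mathbf E|U(0)|^2 .$$

Here the cubic term vanishes on averaging over $s$. The quartic term vanishes by (8), because a divergence has expectation zero under a translation-invariant law. The last equality follows in the same way from $\Delta U=-U$.

Thus the laws of $x-r$ under $\mathbf E[\Lambda(r)\Pi_n]$ converge weakly together with their second moments. So $|x-r|^2$ is uniformly integrable. Truncating $x-r$ shows that

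$$(\Lambda*m_n)(0)=\int\Lambda(r)(x-r)\,d\Pi_n\ \longrightarrow\ (\Lambda*m)(0)$$

in mean square, where by (1)

$$m=\int\nabla\varphi_s\,p_s\,d\nu=\tfrac12\sum_{j=1}^2\Delta U_j\nabla U_j=-\tfrac14\nabla|U|^2 .$$

By translation invariance and dominated convergence, expectations at the origin equal expectations of spatial means. Since $D_n\ge0$, equation (17) gives

$$\liminf W_n/t_n\ge-\mathbf E\,G(U).$$

With (16) this yields $\mathbf E\,G(U)\ge G_N$. By Lemma 3, $z$ is almost surely a square crystal.

**Step 5: counting the wheels.** Almost surely $z_n\to z$ in $C^1$ on the disc of radius $1/\delta$. Also $(A_{N_n},B_{N_n})\to(A_N,B_N)$. So the proportion of points $\tau$ at which the approximation in (i) fails tends to zero.

Fix a sense of rotation, and a continuous $\chi\ge0$ with compact support and integral 1. Let $X_n$ be the sum of $\chi$ over the wheels of $z_n$ with that sense. Then $\mathbf EX_n$ is their number per unit area.

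At a wheel, the smaller singular value of $Dz_n$ has an absolute lower bound, while $D^2z_n$ has an absolute upper bound everywhere. Wheels are therefore separated by an absolute distance, and the $X_n$ are uniformly bounded.

All zeros of the crystal $z$ have $|\det Dz|>1/20$. By the inverse function theorem, $X_n$ converges almost surely to the corresponding sum $X$ for $z$. The zeros of $z$ with the given sense form a stationary point process, and each realization has density $2/(2\pi)^2$. Hence

$$\mathbf EX_n\to\mathbf EX=\frac{2}{(2\pi)^2}.$$

Both (i) and (ii) therefore hold for large $n$, which is a contradiction. This completes the proof of Theorem 2. ∎

## 5. Summary

For Kohonen's energy with equal winning frequencies and $N\ge4$ fully polarized orientations, a count of Euler characteristics gives the sharp inequality (6). For rigid retinotopy it places the global threshold at $g=2e$.

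Near threshold and under strong anchoring, a ground state must be locally close to an admissible wave. The conscience leaves only one elliptic wave or two crossed waves. The absence of folds then limits their amplitudes, and two perpendicular waves make the best use of this limit. The result is four wheels per hypercolumn. It holds for each finite $N$, and uniformly in $N$ when $\varepsilon\le K\mu$.

This confirms, in the present model, Yamagishi's expectation that topology fixes a number of wheels that does not depend on $N$. His approximate count favoured one or two wheels, and his mechanism was different. In our limit each orientation covers the retina exactly once, and the wheels are zeros of the mean orientation rather than branch points.

The results have the following limits:

- The constant $\eta$ comes from compactness and is not explicit.
- On a large cortex we prove local crystalline order with a small fraction of defects, not exact periodicity.
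- For $N=\infty$ and $\mu=0$, the plane wave ties with the crystal in (14), and we do not decide between them.
- Free retinotopy, the model without conscience, and convergence of the learning rule are not treated.

Finally, measured maps are aperiodic and have a wheel density close to $\pi$ (Kaschube *et al.*, 2010). In the regime of Theorem 2, minimizing the energy explains why wheels exist and why their number is definite, but it does not produce that value.
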